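\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Selling Demand Response Options to Many Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-the-counter call options have been proposed as a substitute for a spot market in demand response, based on a model with one buyer. We ask what share of the spot market's savings survives when one aggregator sells physically settled, non-transferable options to many load serving entities. Agents are risk-neutral price takers, all strike prices are available, and buyers in the same weather zone rank the wind forecasts in the same order. A competitive equilibrium exists, and with one buyer it is efficient. For quadratic disutility, we determine the worst-case share over all numbers of buyers, wind distributions and energy prices. It is exactly $1/4$ for any number of pairwise independent zones. It is $\kappa/(1+\kappa)^2$ if joint scarcity in two zones is at most $\kappa\ge1$ times as likely as under independence, and $(1+\sqrt{k})^{-2}$ for $k$ arbitrarily dependent zones. For Gaussian forecasts with common correlation $0\le r<1$, it is $(\sqrt{\ln k}/k)^{2r/(1+2r)}$ up to absolute constants. Replacing options by arbitrary tariffs on each buyer's own purchases improves none of these bounds. The proofs reduce market efficiency to maximal inequalities of Doob's type.
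\end{abstract}

\section{Introduction}

A load serving entity (LSE) with wind generation commits to a day-ahead purchase before it knows its supply, and covers any shortfall at the real-time price. Between these two settlements its forecast improves. Load reduction bought at this intermediate time can lower its cost, but a spot market for that purpose is expensive to set up. Muthirayan, Kalathil, Li, Poolla and Varaiya \cite{source} therefore propose that the LSE buy call options directly from a demand response aggregator. They study one LSE and one aggregator. In their case study, a single well-chosen strike price recovers about $99\%$ of the savings of the spot market.

{\em Do private options still replace the spot market when the aggregator has several customers?}
A spot market decides how much load to curtail, and it also decides who receives the curtailment. With one buyer the second decision is absent. With several, a new difficulty appears. An LSE that exercises an option when wind is somewhat scarce will also exercise it when wind is very scarce. It does so even if another LSE then values the same unit far more. Listing more strike prices does not make the first buyer yield to the second.

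{\em What determines the size of this loss?}
We show that its worst case is governed by the dependence between the buyers' forecasts. Under quadratic disutility, options always keep a quarter of the savings if the forecasts move together. They also keep a quarter if the forecasts are independent. Yet for Gaussian forecasts with any fixed common correlation strictly between these extremes, the guaranteed share tends to zero as the number of weather zones grows.

\subsection{Our Contributions}
\begin{itemize}
\item First, we extend the options market of \cite{source} to $n$ LSEs and all strike prices, keeping the day-ahead purchases endogenous. For ordered forecasts reported on a finite scale, an equilibrium exists, and every equilibrium retains at least $1/n$ of the spot market's savings (Theorem \ref{thm:exist}).
\item Second, we bound the retained share, independently of $n$, by the best constant in a maximal inequality. For positively dependent forecasts this bound is the exact worst case (Theorem \ref{thm:max}). These two results allow a general strictly convex disutility.
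\item Third, we evaluate the worst case. We find it exactly for $k$ arbitrarily dependent zones under power-law disutility (Theorem \ref{thm:zones}). Under quadratic disutility, we find it exactly for bounded pairwise dependence (Theorem \ref{thm:kappa}), and up to absolute constants for equicorrelated Gaussian forecasts (Theorem \ref{thm:gauss}).
\end{itemize}

\subsection{Related Work}

{\it Options}: The closest work is \cite{source}, from which we take the three-stage model and the ordering of forecasts. Its welfare gap comes from using a single strike price. Anderson \emph{et al.} \cite{anderson} study options sold by several suppliers to one buyer. Cash-settled electricity options are studied in \cite{alshehri}, and the choice of their strike price in \cite{zhu}. Such contracts settle against an existing spot market. We are not aware of earlier worst-case bounds for physical options sold to many buyers in place of one.

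{\it Priority Service and Nonlinear Pricing}: Chao and Wilson \cite{chao} show that advance contracts can reproduce a spot allocation among many customers. There the supplier decides who is served, whereas an option leaves that decision to its holder. Our equilibrium conditions have the tail-expectation form found by Glosten \cite{glosten} for limit order books. Bergemann \emph{et al.} \cite{bhm} show that a monopolist with cost elasticity $\eta$ can secure the fraction $\eta^{-\eta/(\eta-1)}$ of the efficient surplus as profit. Our one-zone case has the same constant and the same Pareto extremal.

{\it Maximal Inequalities}: Cichomski and Os\k{e}kowski \cite{co} found the sharp form of Doob's inequality for a union of $k$ arbitrary filtrations. Theorem \ref{thm:zones} uses their inequality and adapts their extremal example. The inequalities behind Theorems \ref{thm:kappa} and \ref{thm:gauss} exploit the dependence between zones, and to our knowledge they are new. The first borrows a threshold from prophet inequalities \cite{sc}. The second uses Hoeffding's projection \cite{hoeffding} and a standard Gaussian kernel estimate.

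Section \ref{sec:prelim} gives the model and Section \ref{sec:plan} the benchmarks. Section \ref{sec:opt} describes the options market, and Section \ref{sec:eff} its efficiency. Examples and conclusions follow. All proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

One aggregator serves $n$ LSEs. LSE $i$ must supply a known load $l_i>0$. It buys $q_i\ge0$ in the day-ahead market at the price $\pi^{da}>0$. After its forecast is updated, it obtains a load reduction $y_i\ge0$. Its wind $w_i\ge0$ is then realized, and it buys $(l_i-q_i-y_i-w_i)_+$ in the real-time market. Surplus energy has no value, and load reduction cannot be resold.

\subsection{Model Uncertainties}

There are $k$ weather zones. The forecast for zone $j$ is an information state $s_j$, with small values indicating little wind. We measure states by their quantiles, so each $s_j$ is uniform on $(0,1]$. The joint law $W$ of $s=(s_1,\dots,s_k)$ is the \emph{weather model}.

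Each LSE lies in one zone, whose state it observes. We write $\sigma_i$ for the state observed by LSE $i$. Given $s$, its wind and its real-time price are independent, with laws that depend only on $\sigma_i$. Given $\sigma_i=t$, the wind has a density with distribution function $P_i(\cdot\,|\,t)$, and the price has finite mean $\overline\pi^{rt}_i(t)\ge0$.

\begin{assumption}\label{as:order}
(i) $P_i(z\,|\,t)$ and $\overline\pi_i^{rt}(t)$ are nonincreasing in $t$. (ii) They are constant in $t$ on each interval $(\tau_{b-1},\tau_b]$ of some finite grid $0=\tau_0<\dots<\tau_m=1$.
\end{assumption}

Part (i) is the weak form of the ordering in \cite{source}. Part (ii) says that forecasts are reported on a finite scale, which may be arbitrarily fine.

\subsection{Decision Making of Players}

All players minimize expected cost.

\noindent{\bf Load Serving Entities:} If LSE $i$ holds $z=q_i+y_i$ units in state $t$, its expected real-time cost is
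\[
\Psi_i(t,z)=\overline\pi_i^{rt}(t)\,\E[(l_i-z-w_i)_+\,|\,\sigma_i=t].
\]
This is convex in $z$. The marginal value of energy is
\[
v_i(t,z)=-\partial_z\Psi_i(t,z)=\overline\pi_i^{rt}(t)P_i(l_i-z\,|\,t).
\]
It is continuous in $z$, nonincreasing in both arguments, and zero for $z\ge l_i$.

\noindent{\bf Aggregator:} The aggregator bears a disutility $\phi(Y)$ from the total reduction $Y=\sum_i y_i$.

\begin{assumption}\label{as:phi}
$\phi$ is strictly convex and continuously differentiable, with $\phi(0)=0$, $\phi'(0)\ge0$, and $\phi'(y)\to\infty$ as $y\to\infty$.
\end{assumption}

Let $\phi^*(\lambda)=\max_{y\ge0}\{\lambda y-\phi(y)\}$ and let $S(\lambda)$ be the maximizer. We call $\phi$ a \emph{power law with index $p>1$} if $\phi(y)=c_0y+c_1y^{p/(p-1)}$ with $c_0\ge0$ and $c_1>0$. Then $\phi^*(\lambda)$ is a positive multiple of $(\lambda-c_0)_+^p$. The \emph{quadratic} case is $p=2$.

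Both assumptions hold throughout. For given $W$ and $\phi$, an \emph{instance} specifies the number of LSEs, their zones, loads and wind laws, and the energy prices.

\section{Optimal Scheduling}\label{sec:plan}

\subsection{Scheduling by the Social Planner}

A \emph{schedule} consists of purchases $q_i\ge0$ and bounded reductions $y_i(s)\ge0$. Its system cost and its \emph{savings} are
\begin{align*}
J(q,y)&=\sum_i\big(\pi^{da}q_i+\E\Psi_i(\sigma_i,q_i+y_i)\big)+\E\phi(Y),\\
G(q,y)&=\min_{q'\ge0}J(q',0)-J(q,y).
\end{align*}
The social planner attains $G^e=\max G(q,y)$. As in \cite[Theorem 1]{source}, the optimality conditions of this convex problem are the clearing conditions of a spot market with contingent price $\phi'(Y)$. We therefore call $G^e$ the savings of the spot market.

\subsection{Scheduling by Bilateral Contracts}

Suppose that the payment of LSE $i$ is any function of its own $q_i$ and $y_i$. Let the holdings $z$ and $z'$ be optimal in states $t<t'$. Adding the two optimality inequalities gives
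\begin{equation}\label{eq:mono}
\int_z^{z'}\big(v_i(t,u)-v_i(t',u)\big)\,du\le0 .
\end{equation}
If $z<z'$, equality must hold, and the LSE is indifferent between $z$ and $z'$ in both states. Apart from ties, then, it calls for more reduction when wind is scarcer.

\begin{definition}[Bilateral Schedule]
A schedule is bilateral if each $y_i$ is a nonincreasing function of $\sigma_i$.
\end{definition}

Our bounds on the best bilateral schedule do not rely on this treatment of ties, as we show after Lemma \ref{lem:hard}. The definition does not cover contracts indexed to the weather or to the exercise decisions of other buyers.

\section{Options Markets and Competitive Equilibrium}\label{sec:opt}

\subsection{Options Market}

For each LSE $i$ and each strike price $K\ge0$ there is an option price $\pi_i^o(K)$. A \emph{plan} for LSE $i$ consists of $q_i$ and finitely many \emph{lots}. Lot $a$ has a volume $x_a>0$, a strike $K_a$, and an exercise event $A_a$ determined by $\sigma_i$. Partial exercise is described by splitting a lot. The LSE receives $y_i=\sum_a x_a\I_{A_a}$, and its expected payment is
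\[
T_i=\sum_a x_a\big(\pi_i^o(K_a)+K_a\P(A_a)\big).
\]
The expected costs of the players are
\begin{align*}
J_i^{LSE}&=\pi^{da}q_i+T_i+\E\Psi_i(\sigma_i,q_i+y_i),\\
J^{agg}&=\E\phi(Y)-\textstyle\sum_iT_i .
\end{align*}
We denote the marginal values and the marginal disutility by
\[
\lambda_i=v_i(\sigma_i,q_i+y_i),\qquad Z=\phi'(Y).
\]
An additional option with strike $K$ is worth exercising when $\lambda_i>K$. The aggregator takes both prices and exercise events as given.

\begin{definition}[Competitive Equilibrium]\label{def:ce}
Option prices and plans, with exercise events of the form $\{\sigma_i\le\tau_b\}$, form a competitive equilibrium if:
\begin{itemize}
\item[(a)] the plan of each LSE minimizes $J_i^{LSE}$ over all plans;
\item[(b)] the aggregator cannot lower $J^{agg}$ by reducing existing lots or adding new ones, where a new lot with strike $K$ for LSE $i$ is exercised on $\{\lambda_i>K\}$.
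\end{itemize}
\end{definition}

Condition (b) extends the aggregator's marginal condition in \cite[Theorem 2]{source} to all strikes.

\subsection{Properties of Competitive Equilibrium}

\begin{proposition}\label{prop:char}
At a competitive equilibrium, each $\lambda_i$ is nonincreasing in $\sigma_i$, and
\begin{subequations}\label{eq:foc}
\begin{align}
&\E\lambda_i\le\pi^{da},\ \text{with equality if }q_i>0,\label{eq:foca}\\
&\E[(\lambda_i-Z)\I_{A_a}]\ge0\ \text{for each lot $a$ of LSE $i$},\label{eq:focb}\\
&\E[(\lambda_i-Z)\I\{\lambda_i>K\}]\le0\ \text{for all }K\ge0.\label{eq:focc}
\end{align}
\end{subequations}
Conversely, purchases, volumes and events $\{\sigma_i\le\tau_b\}$ with these properties form an equilibrium for suitable strikes and the prices $\pi_i^o(K)=\E(\lambda_i-K)_+$.
\end{proposition}

\begin{theorem}\label{thm:exist}
Every instance has a competitive equilibrium. Every competitive equilibrium has savings $G\ge G^e/n$. In particular, it is socially optimal when $n=1$.
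\end{theorem}

Thus a full set of strikes closes the welfare gap of \cite{source}. Any remaining loss is due to the presence of several buyers.

\section{Efficiency with Many Buyers}\label{sec:eff}

\subsection{Reduction to a Maximal Inequality}

\begin{definition}[Guaranteed Share]
Fix $\phi$ and $W$. With infima over all instances that have $G^e>0$, let
\[
\rho(W)=\inf\,\inf_{\text{equilibria}}\frac{G}{G^e},\qquad
\bar\rho(W)=\inf\,\sup_{\text{bilateral}}\frac{G}{G^e}.
\]
\end{definition}

The first number refers to the worst equilibrium and the second to the best bilateral schedule. Equilibria exist and are bilateral, so $\rho\le\bar\rho$.

For a bounded random variable $Z\ge0$, put $\bar Z_j(t)=\E[Z\,|\,s_j\le t]$ and define
\[
M_jZ=\sup_{s_j\le t\le1}\bar Z_j(t),\qquad MZ=\max_j M_jZ .
\]
When $Z$ is the marginal disutility, $\bar Z_j(t)$ is the cost, per unit delivered, of a promise to deliver whenever $s_j\le t$. If some buyer's marginal value exceeded $MZ$, one such promise could be sold to it at a profit.

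Let $\mathcal D$ be the set of bounded nonnegative functions of $s$ that are nonincreasing in each coordinate. We call $W$ \emph{positively dependent} if $\E[Z\,|\,s_j=t]$ has a version nonincreasing in $t$ for every $Z\in\mathcal D$ and every $j$. This is the usual notion of positive regression dependence, and it includes independence.

\begin{theorem}\label{thm:max}
For every weather model,
\begin{equation}\label{eq:max}
\rho(W)\ \ge\ \inf_{Z\in\mathcal D:\ \E\phi^*(MZ)>0}\ \frac{\E\phi^*(Z)}{\E\phi^*(MZ)} .
\end{equation}
If $W$ is positively dependent, then $\rho(W)$ and $\bar\rho(W)$ both equal the right side.
\end{theorem}

\subsection{Arbitrarily Dependent Zones}

Let $C_{p,k}$ be the root in $(1,\infty)$ of
\begin{equation}\label{eq:root}
(p-1)C^p-pC^{p-1}=k-1 .
\end{equation}

\begin{theorem}\label{thm:zones}
Let $\phi$ be a power law with index $p$. Over all weather models with $k$ zones,
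\[
\inf_W\rho(W)=\inf_W\bar\rho(W)=C_{p,k}^{-p}.
\]
For quadratic $\phi$ this value is $(1+\sqrt k)^{-2}$.
\end{theorem}

\subsection{Zones with Bounded Pairwise Dependence}

The last guarantee vanishes as $k$ grows. A condition on pairs of zones is enough to prevent this. For $\kappa\ge1$, let $\mathcal W_\kappa$ consist of the weather models, with any number of zones, such that
\begin{equation}\label{eq:kappa}
\P(s_j\le t,\ s_{j'}\le t')\le\kappa\,t\,t'
\end{equation}
for all $j\ne j'$ and all $t,t'\in(0,1]$.

\begin{theorem}\label{thm:kappa}
Let $\phi$ be quadratic. Then
\[
\inf_{W\in\mathcal W_\kappa}\rho(W)=\inf_{W\in\mathcal W_\kappa}\bar\rho(W)=\frac{\kappa}{(1+\kappa)^2}.
\]
Moreover, $\rho(W)=\bar\rho(W)=1/4$ for every $W\in\mathcal W_1$. This includes a single zone and any number of pairwise independent zones.
\end{theorem}

The proof establishes, for $W\in\mathcal W_\kappa$ and all bounded $Z\ge0$,
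\begin{equation}\label{eq:newdoob}
\|MZ\|_2\le\big(\kappa^{1/2}+\kappa^{-1/2}\big)\|Z\|_2 .
\end{equation}
At $\kappa=1$, Doob's constant $2$ for one zone is therefore unchanged by taking the maximum over all zones.

\subsection{Gaussian Forecasts}

Let $F,\varepsilon_1,\dots,\varepsilon_k$ be independent standard normal variables, and let $Q(x)=\P(F>x)$. The weather model $W_{k,r}$ is
\[
s_j=Q(\xi_j),\qquad \xi_j=\sqrt r\,F+\sqrt{1-r}\,\varepsilon_j .
\]
Here $F$ is a wind deficit common to all zones, and $r$ is the correlation between any two of the $\xi_j$.

\begin{theorem}\label{thm:gauss}
Let $\phi$ be quadratic, $k\ge2$ and $0\le r<1$. Put $\nu=2r/(1+2r)$, $b_k=Q^{-1}(1/k)$ and $B_k=e^{b_k^2/2}$. Then
\[
\tfrac1{23}\,B_k^{-\nu}\ \le\ \rho(W_{k,r})=\bar\rho(W_{k,r})\ \le\ 2\,B_k^{-\nu}.
\]
\end{theorem}

Since $B_k\sim k/\sqrt{4\pi\ln k}$, the share has the order $(\sqrt{\ln k}/k)^{2r/(1+2r)}$. It tends to zero for every fixed $0<r<1$. In contrast, it equals $1/4$ at $r=0$, and also at $r=1$, where the zones merge into one.

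\section{Case Studies}

\noindent 1. \emph{Two Buyers:} The loss is visible at ordinary prices. Take $\phi(y)=15y+15y^2$ and $\pi^{da}=26.76$ from \cite{source}, and a real-time price of $30$. Two LSEs in one zone each have load $3$. The wind of each is uniform either on $[0,1]$ or on $[3,4]$. For LSE 1, the low range has probability $0.7$ in every state. For LSE 2, it has probability $0.9$ if $s\le1/3$ and zero otherwise. For holdings up to $2$, the marginal values are $21$ and $27\,\I\{s\le1/3\}$. Neither LSE buys day-ahead.

The spot market gives $0.4$ units to LSE 2 when $s\le1/3$, and $0.2$ units to LSE 1 otherwise. It saves $1.2$.

In the options market, let LSE 1 exercise $0.1$ units always, and LSE 2 exercise $0.3$ units when $s\le1/3$. Then $Z=27$ when $s\le1/3$ and $Z=18$ otherwise, so $\E Z=21$ and \eqref{eq:foc} holds. This equilibrium saves $0.9$. A quarter of the savings is lost, although either buyer alone would be served efficiently.

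\vspace{0.1cm}
\noindent 2. \emph{Many Buyers:} With quadratic disutility and nine zones, the guaranteed share is $6.25\%$ if nothing is known about dependence. It is at least $2/9$ if joint scarcity is at most twice as likely as under independence, and this bound survives any number of added zones. For Gaussian forecasts, the correlations $0.1$, $0.25$ and $0.5$ give the decay exponents $1/6$, $1/3$ and $1/2$.

\section{Conclusion}

With one buyer and a full set of strikes, private options reproduce the spot market for demand response. With many buyers they can fail to direct the reduction to the buyer who values it most. We have determined the worst case of this loss in three classes of weather models. The extremal instances use many buyers, rare scarcity and high real-time prices, so the bounds should not be read as estimates of typical losses. Two natural next questions are how much a price cap improves them, and how much is recovered by indexing strikes to a public weather signal.

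\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:char}}

Consider an equilibrium. Varying $q_i$ gives \eqref{eq:foca}. For a lot of LSE $i$ with event $A$, the derivative of $J_i^{LSE}+J^{agg}$ with respect to its volume is $\E[(Z-\lambda_i)\I_A]$. Neither player gains from reducing an existing lot, which gives \eqref{eq:focb}. Neither gains from a new lot with strike $K$ and event $\{\lambda_i>K\}$, which gives \eqref{eq:focc}.

The LSE may change the exercise of a small part of a lot on one grid interval. Hence $\lambda_i\ge K_a$ on $A_a$ and $\lambda_i\le K_a$ off $A_a$. Suppose $t<t'$ and $\lambda_i(t)<\lambda_i(t')$. Every lot exercised at $t$ is then exercised at $t'$, so $y_i(t)\le y_i(t')$. Monotonicity of $v_i$ gives $\lambda_i(t)\ge\lambda_i(t')$, a contradiction.

For the converse, give a lot with event $\{\sigma_i\le\tau_b\}$ the strike $\lambda_i(\tau_b)$. At the stated prices, every lot satisfies
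\[
\pi_i^o(K)+K\P(A)\ge\E[\lambda_i\I_A].
\]
Equality holds for the given lots and for $A=\{\lambda_i>K\}$. A plan with purchase $q'$ and holdings $z'$ therefore costs LSE $i$ at least
\[
(\pi^{da}-\E\lambda_i)q'+\E[\lambda_iz'+\Psi_i(\sigma_i,z')],
\]
with equality for the given plan. The given plan minimizes the first term by \eqref{eq:foca}. It minimizes the second state by state, by the definition of $\lambda_i$ and convexity. This proves (a) of Definition \ref{def:ce}.

Finally, $J^{agg}$ is convex in the volumes, with partial derivatives $\E[(Z-\lambda_i)\I_A]$. So \eqref{eq:focb} and \eqref{eq:focc} imply (b). \qed

\subsection{Proof of Theorem \ref{thm:exist}}

We begin with a lemma that removes the day-ahead market from the comparison.

\begin{lemma}\label{lem:compare}
At an equilibrium, let $\Lambda=\max_i\lambda_i$. If $0\le c\le1$ and $\E\phi^*(Z)\ge c\,\E\phi^*(\Lambda)$, then $G\ge c\,G^e$.
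\end{lemma}
\begin{proof}
Let $\Pi=\E[\sum_i\lambda_iy_i-\phi(Y)]$. By \eqref{eq:focb},
\[
\Pi\ge\E[ZY-\phi(Y)]=\E\phi^*(Z).
\]
Let $(q',y')$ be any schedule. By \eqref{eq:foca}, $(\pi^{da}-\E\lambda_i)(q_i'-q_i)\ge0$. Convexity of $\Psi_i$ then gives
\[
J(q',y')-J(q,y)\ge\Pi-\E\Big[\sum_i\lambda_iy_i'-\phi(Y')\Big].
\]
Taking $y'=0$ yields $G\ge\Pi$. The last expectation is always at most $\E\phi^*(\Lambda)$, so $G^e\le G-\Pi+\E\phi^*(\Lambda)$. Thus $cG^e\le c(G-\Pi)+\Pi\le G$.
\end{proof}

\emph{Efficiency.} The function $S$ is nondecreasing with $S(0)=0$, and $\lambda_i$ takes finitely many values. So $S(\lambda_i)$ is a nonnegative combination of indicators $\I\{\lambda_i>K\}$ with $K\ge0$. By \eqref{eq:focc},
\[
\E\phi^*(\lambda_i)\le\E[ZS(\lambda_i)-\phi(S(\lambda_i))]\le\E\phi^*(Z).
\]
Summing over $i$ gives $\E\phi^*(\Lambda)\le n\E\phi^*(Z)$, and Lemma \ref{lem:compare} applies.

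\emph{Existence.} Let $q_i$ and $x_{i1},\dots,x_{im}$ range over $[0,l_i]$, and set $y_i=\sum_bx_{ib}\I\{\sigma_i\le\tau_b\}$. Write $\lambda_{ib}=\lambda_i(\tau_b)$, $\lambda_{i,m+1}=0$, and
\[
N_{ib}=\E[(\lambda_i-Z)\I\{\sigma_i\le\tau_b\}].
\]
For an integer $d$, let $\Phi$ be the continuous vector field whose components along $q_i$ and $x_{ib}$ are, respectively,
\[
\E\lambda_i-\pi^{da},\qquad N_{ib}-d\,(\lambda_{i,b+1}-\lambda_{ib})_+ .
\]
By Brouwer's theorem, some $(q,x)$ equals the projection of $(q,x)+\Phi(q,x)$ onto the box.

No coordinate of this point equals $l_i$, because the corresponding component would be negative. Indeed, $q_i=l_i$ gives $\lambda_i=0$, and $x_{ib}=l_i$ gives $\lambda_i=0<Z$ on $\{\sigma_i\le\tau_b\}$. Hence $\Phi\le0$, with equality along positive coordinates. If $\lambda_{i,b+1}>\lambda_{ib}$, then $x_{ib}>0$ by Assumption \ref{as:order}. In that case
\[
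d\,(\lambda_{i,b+1}-\lambda_{ib})=N_{ib}\le\max_t\overline\pi_i^{rt}(t).
\]

Take a limit point as $d\to\infty$. There each $\lambda_i$ is nonincreasing and \eqref{eq:foca} holds. If $x_{ib}>0$ then $N_{ib}\ge0$, which is \eqref{eq:focb}. If $\lambda_{ib}>\lambda_{i,b+1}$, the penalty vanishes for large $d$ along the subsequence, so $N_{ib}\le0$. Every nonempty event $\{\lambda_i>K\}$ with $K\ge0$ equals $\{\sigma_i\le\tau_b\}$ for such a $b$. This gives \eqref{eq:focc}, and Proposition \ref{prop:char} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:max}}

The next lemma supplies all of our hard instances. For an integrable $h$ on $(0,1]$, write $\bar h(t)=t^{-1}\int_0^th$.

\begin{lemma}\label{lem:hard}
Let $Z\ge0$ be an integrable random variable, defined jointly with $s$, with $\E\phi^*(Z)<\infty$. For $j$ in a nonempty set of zones, let $h_j\ge0$ be nonincreasing functions with a common integral $\mu>0$, such that $h_j(s_j)\le\E[Z\,|\,s_j]$. Put $X=\max_j\bar h_j(s_j)$. If $\E\phi^*(X)>0$, then
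\[
\bar\rho(W)\le\E\phi^*(Z)/\E\phi^*(X).
\]
\end{lemma}
\begin{proof}
Use the grid of multiples of $2^{-d}$. For each chosen zone $j$ and each grid point $t>0$, place one LSE $i$ in zone $j$. Let $\theta_i$ equal the average of $h_j$ over $(0,t]$ on that interval, and its average over $(t,1]$ on the rest. Then $\theta_i$ is nonincreasing and has mean $\mu$.

The function $u\mapsto\int_0^u\theta_i$ interpolates the concave function $u\mapsto\int_0^uh_j$ linearly at $0$, $t$ and $1$, so it lies below it. Integrating over level sets, we obtain
\begin{equation}\label{eq:dom}
\E[\theta_i(\sigma_i)y_i]\le\E[h_j(\sigma_i)y_i]\le\E[Zy_i]
\end{equation}
for every bounded $y_i\ge0$ that is nonincreasing in $\sigma_i$.

Set $\pi^{da}=\mu$. Choose a constant real-time price $\pi^{rt}$ above all values of all $\theta_i$, and $L>S(\pi^{rt})$. Give each LSE the load $L+2$. Let its wind be uniform on $[0,1]$ with probability $\theta_i(\sigma_i)/\pi^{rt}$, and uniform on $[L+1,L+2]$ otherwise. Assumption \ref{as:order} holds, and $v_i(\cdot,z)=\theta_i$ for $1\le z\le L+1$. In particular, $q_i=1$ is optimal without demand response.

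By convexity, every schedule satisfies
\[
G(q,y)\le\E\Big[\sum_i\theta_i(\sigma_i)y_i-\phi(Y)\Big],
\]
with equality if all $q_i=1$ and $y_i\le L$. By \eqref{eq:dom}, every bilateral schedule has $G\le\E\phi^*(Z)$. The planner can give $S(\max_i\theta_i)$ units to an LSE with the largest $\theta_i$, so $G^e=\E\phi^*(\max_i\theta_i)$. Finally,
\[
\max_i\theta_i(\sigma_i)\ge\max_j\bar h_j\big(2^{-d}\lceil2^ds_j\rceil\big).
\]
The right side increases to $X$ as $d\to\infty$, and monotone convergence gives the claim.
\end{proof}

Ties play no role in these instances. Multiply the real-time price of LSE $i$ by $1+\epsilon(1-\sigma_i)$, and mix its wind law with weight $\epsilon$ of the uniform law on $[0,l_i]$. Then $v_i(t,z)$ is strictly decreasing in $t$ for $z<l_i$. By \eqref{eq:mono}, every response to a tariff is bilateral once useless reductions beyond the load are removed, and removing them cannot raise the system cost. Savings change by $O(\epsilon)$ uniformly over schedules. So the bound persists in this strictly ordered model under any tie-breaking rule.

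We now prove the theorem. At an equilibrium, $Z=\phi'(Y)$ lies in $\mathcal D$. Let $\lambda>0$ be a value of $\lambda_i$. For $K$ slightly below $\lambda$, we have $\{\lambda_i>K\}=\{\lambda_i\ge\lambda\}=\{\sigma_i\le t\}$ for some $t$. By \eqref{eq:focc},
\[
\lambda\le\E[\lambda_i\,|\,\sigma_i\le t]\le\E[Z\,|\,\sigma_i\le t].
\]
Hence $\lambda_i\le MZ$ everywhere, and Lemma \ref{lem:compare} gives \eqref{eq:max}.

If $W$ is positively dependent, take any $Z$ admissible in \eqref{eq:max} and put $h_j(t)=\E[Z\,|\,s_j=t]$. Then $\bar h_j=\bar Z_j$ is nonincreasing, so $X=MZ$. Lemma \ref{lem:hard} gives the reverse bound. \qed

\medskip
For a power law, we have $(MZ-c_0)_+\le M((Z-c_0)_+)$. We may also add $c_0$ to $Z$ and to each $h_j$ in Lemma \ref{lem:hard}. The two bounds thus take the form
\begin{equation}\label{eq:power}
\inf_{Z\in\mathcal D,\ \E Z>0}\frac{\E Z^p}{\E(MZ)^p}\le\rho(W),\qquad
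\bar\rho(W)\le\frac{\E Z^p}{\E X^p},
\end{equation}
where in the second bound $Z\in L^p$ and $X$ are as in Lemma \ref{lem:hard}.

\subsection{Proof of Theorem \ref{thm:zones}}

\emph{Lower bound.} We use \cite[Theorem 1.1]{co}: if a family of $\sigma$-fields is a union of $k$ finite filtrations, then for $1<p<\infty$,
\[
\big\|\max_{\mathcal G}|\E[Z\,|\,\mathcal G]|\big\|_p\le C_{p,k}\|Z\|_p,
\]
the maximum being over that family. For zone $j$, reveal the events $\{s_j\le t\}$ as $t$ decreases through a dyadic grid. At stage $t$, the conditional expectation of $Z$ equals $\bar Z_j(t)$ on $\{s_j\le t\}$. Since $\bar Z_j$ is continuous, refining the grid gives $\|MZ\|_p\le C_{p,k}\|Z\|_p$. Now apply \eqref{eq:power}. For later use, the case $k=1$, $p=2$ is Doob's bound
\begin{equation}\label{eq:doob}
\|M_jZ\|_2\le2\|Z\|_2 .
\end{equation}

\emph{Upper bound.} Write $C=C_{p,k}$ and $\epsilon=C^{-p}$. Let $U$ be uniform on $(0,1]$, and let $I$ be an independent, uniformly chosen zone. Put $\zeta_I=U$ and $\zeta_j=U/\epsilon$ for $j\ne I$. Let $s_j$ be the value at $\zeta_j$ of its distribution function. For $\zeta_j\le1$ this is $s_j=\beta\zeta_j$, where $\beta=(1+(k-1)\epsilon)/k$.

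Take $Z=U^{-\gamma}$ with $0<\gamma<1/p$. For $u\le1$,
\[
\E[Z\,|\,\zeta_j=u]=D_\gamma u^{-\gamma},\quad
D_\gamma=\frac{1+(k-1)\epsilon^{1-\gamma}}{1+(k-1)\epsilon}.
\]
Let $h_j(t)=D_\gamma(t/\beta)^{-\gamma}$ for $t\le\beta$, and zero otherwise. Then $X\ge\bar h_I(\beta U)=D_\gamma Z/(1-\gamma)$. As $\gamma\uparrow1/p$, equation \eqref{eq:root} gives
\[
D_\gamma\to\frac{C^p+(k-1)C}{C^p+k-1}=\frac{(p-1)C^p(C-1)}{p\,C^{p-1}(C-1)}.
\]
So $D_\gamma/(1-\gamma)\to C$, and \eqref{eq:power} yields $\bar\rho\le C^{-p}$. For $p=2$, the root of \eqref{eq:root} is $1+\sqrt k$. \qed

\subsection{Proof of Theorem \ref{thm:kappa}}

\emph{Lower bound.} We prove \eqref{eq:newdoob}. Let $X_j=M_jZ$, a nonincreasing function of $s_j$. If $\{X_j>\lambda\}$ is nonempty, it equals $\{s_j\le t^*\}$ up to a null set, where $t^*=\sup\{t:\bar Z_j(t)>\lambda\}$. By continuity $\bar Z_j(t^*)\ge\lambda$, so
\begin{equation}\label{eq:weak}
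\E[Z\,\I\{X_j>\lambda\}]\ge\lambda\,\P(X_j>\lambda).
\end{equation}

By the intermediate value theorem, there is $\lambda_0\ge0$ with $\lambda_0=\kappa\sum_j\E(X_j-\lambda_0)_+$. Put $R_j=(X_j-\lambda_0)_+$ and
\[
R=\sum_jR_j,\qquad A=\E R,\qquad B=\sum_j\E R_j^2 .
\]
Then $\lambda_0=\kappa A$. Since $MZ\le\lambda_0+\max_jR_j$,
\[
\E(MZ)^2\le\lambda_0^2+2\lambda_0A+B=\kappa(\kappa+2)A^2+B .
\]
Integrating \eqref{eq:weak} over $\lambda>\lambda_0$ and summing over $j$ gives
\[
\E[ZR]\ge\lambda_0A+B/2=\kappa A^2+B/2 .
\]
Each $R_j$ is nonnegative and nonincreasing in $s_j$. Integrating \eqref{eq:kappa} over level sets gives $\E[R_jR_{j'}]\le\kappa\,\E R_j\,\E R_{j'}$ for $j\ne j'$. Hence $\E R^2\le\kappa A^2+B$. With $c=\kappa/(1+\kappa)$, we conclude that
\begin{align*}
\E Z^2&\ge2c\,\E[ZR]-c^2\,\E R^2\\
&\ge\kappa c(2-c)A^2+c(1-c)B\\
&=\frac{\kappa}{(1+\kappa)^2}\big(\kappa(\kappa+2)A^2+B\big).
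\end{align*}
This proves \eqref{eq:newdoob}, and \eqref{eq:power} gives $\rho\ge\kappa/(1+\kappa)^2$.

\emph{Upper bound for $\kappa=1$.} In any weather model, use zone 1 alone, with $Z=h_1(s_1)=s_1^{-\gamma}$. Then $X=Z/(1-\gamma)$. Letting $\gamma\uparrow1/2$ gives $\bar\rho\le1/4$.

\emph{Upper bound for $\kappa>1$.} Let $k>\kappa$ and $\delta=\kappa/k^2$. Choose a zone $I$ uniformly. Independently, let the set of scarce zones $\mathcal S$ contain all zones with probability $\delta$, and only $I$ otherwise. Each zone is scarce with probability $\beta=\delta+(1-\delta)/k\ge1/k$. Given $I$ and $\mathcal S$, draw the $s_j$ independently and uniformly, from $(0,\beta]$ if $j\in\mathcal S$ and from $(\beta,1]$ otherwise.

We have
\[
\P(s_j\le t\,|\,\mathcal S)=t+(\I\{j\in\mathcal S\}-\beta)\psi(t),
\]
where $\psi(t)=\min\{t/\beta,(1-t)/(1-\beta)\}$. So each $s_j$ is uniform, and the left side of \eqref{eq:kappa} equals
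\[
tt'+(\delta-\beta^2)\psi(t)\psi(t')\le tt'\max\{1,\delta/\beta^2\}\le\kappa\,tt' .
\]
This weather model therefore lies in $\mathcal W_\kappa$.

Let $\gamma=1/(1+\kappa)<1/2$ and $g(u)=u^{-\gamma}-1$, so that $\int_0^1g=1/\kappa$. Take $Z=\sum_{j\in\mathcal S}g(s_j/\beta)$. For $t\le\beta$,
\[
\E[Z\,|\,s_j=t]=g(t/\beta)+e_k,\qquad e_k=\frac{\delta(k-1)}{\beta\kappa}.
\]
Let $h_j$ be this function on $(0,\beta]$ and zero elsewhere. The variable $U=s_I/\beta$ is uniform, and
\[
X\ge\bar h_I(\beta U)=\frac{U^{-\gamma}}{1-\gamma}-1+e_k\ge0 .
\]
As $k\to\infty$, both $k\beta$ and $e_k$ tend to $1$. Therefore
\begin{align*}
\liminf\E X^2&\ge\frac1{(1-\gamma)^2(1-2\gamma)},\\
\E Z^2=k\beta\!\int_0^1\! g^2+\frac{\delta k(k-1)}{\kappa^2}&\to\frac{\gamma}{(1-\gamma)(1-2\gamma)} .
\end{align*}
By \eqref{eq:power}, $\limsup\bar\rho\le\gamma(1-\gamma)=\kappa/(1+\kappa)^2$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

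The vector $(\xi_{j'}-r\xi_j)_{j'\ne j}$ is independent of $\xi_j$. Since $r\ge0$, the model is positively dependent, and $\rho=\bar\rho$ by Theorem \ref{thm:max}. Write $\varepsilon^*=\max_j\varepsilon_j$ and $U=\min_js_j$, and let $N$ be a further independent standard normal variable. We need two lemmas.

\begin{lemma}\label{lem:hardy}
If $h\ge0$ is bounded and nonincreasing, then $\|\bar h(U)\|_2\le2\|h(U)\|_2$.
\end{lemma}
\begin{proof}
The density of $U$ at $u$ is
\[
k\,\P\big(\xi_j-r\xi_1\le(1-r)Q^{-1}(u)\ \text{for all }j\ge2\big),
\]
which is nonincreasing in $u$. The distribution function of $U$ is thus concave on $[0,\infty)$, and $\P(tU\le u)\le\P(U\le u)/t$ for $0<t\le1$. Integrating over the level sets of $h^2$ gives $\|h(tU)\|_2\le t^{-1/2}\|h(U)\|_2$. Now apply Minkowski's inequality to $\bar h(U)=\int_0^1h(tU)\,dt$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $f$ be bounded and $H(x)=\E f(\sqrt r\,x+\sqrt{1-r}\,N)$. Then
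\[
\E H(\max_j\xi_j)^2\le\tfrac{8}{\sqrt3}\,B_k^{\nu}\,\E f(F)^2 .
\]
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{r/(1+r)}$. Fix the value of $F$ and put $g(u)=f(rF+\sqrt{1-r^2}\,u)$. Then
\[
H(\sqrt r\,F+\sqrt{1-r}\,x)=\E_N\,g\big(\eta x+\sqrt{1-\eta^2}\,N\big).
\]
Consider the density of the normal law with mean $\eta x$ and variance $1-\eta^2$, relative to the standard normal law. Its second moment under the standard normal law is
\[
(1-\eta^4)^{-1/2}\exp\Big(\frac{\eta^2x^2}{1+\eta^2}\Big)\le\tfrac2{\sqrt3}\,e^{\nu x^2/2}.
\]
By the Cauchy--Schwarz inequality,
\[
H(\sqrt r\,F+\sqrt{1-r}\,x)^2\le\tfrac2{\sqrt3}\,e^{\nu x^2/2}\,\E_N\,g(N)^2 .
\]
Set $x=\varepsilon^*$, which is independent of $F$, and take expectations. The last factor has mean $\E f(F)^2$, because $rF+\sqrt{1-r^2}N$ is standard normal. It remains to show that $\E e^{\nu(\varepsilon^*)^2/2}\le4B_k^\nu$.

The function $Q(x)e^{x^2/2}$ is decreasing, and $b_k\ge0$. For $x\ge b_k$, it follows that
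\[
\P(\varepsilon^*>x)\le kQ(x)\le e^{-(x^2-b_k^2)/2}.
\]
So $((\varepsilon^*)_+^2-b_k^2)/2$ is stochastically smaller than a unit exponential variable. Since $\nu<2/3$, the event $\{\varepsilon^*\ge0\}$ contributes at most $B_k^\nu/(1-\nu)\le3B_k^\nu$. On its complement $\varepsilon_1\le\varepsilon^*<0$, so the contribution is at most $\frac12(1-\nu)^{-1/2}<1\le B_k^\nu$.
\end{proof}

\emph{Lower bound.} Let $Z\in\mathcal D$. Define
\[
f(F)=\E[Z\,|\,F],\qquad V_j=\E[Z\,|\,F,\varepsilon_j]-f(F).
\]
Given $F$, the $V_j$ are independent with mean zero. The variables $f(F),V_1,\dots,V_k$ are thus projections of $Z$ on mutually orthogonal subspaces, and
\begin{equation}\label{eq:orth}
\|f(F)\|_2^2+\sum_j\|V_j\|_2^2\le\|Z\|_2^2 .
\end{equation}

The function $f$ is nonnegative and nondecreasing, and so is $H(x)=\E[f(F)\,|\,\xi_j=x]$. This is the function $H$ of Lemma \ref{lem:kernel}. Put $h=H\circ Q^{-1}$, which is nonincreasing. Then $\bar Z_j(t)=\bar h(t)+\E[V_j\,|\,s_j\le t]$, so
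\[
MZ\le\bar h(U)+\Big(\sum_j(M_j|V_j|)^2\Big)^{1/2}.
\]
Note that $h(U)=H(\max_j\xi_j)$ and $32/\sqrt3<19$. Lemmas \ref{lem:hardy} and \ref{lem:kernel}, together with \eqref{eq:doob}, give
\[
\|MZ\|_2\le(19B_k^\nu)^{1/2}\|f(F)\|_2+2\Big(\sum_j\|V_j\|_2^2\Big)^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:orth},
\[
\|MZ\|_2^2\le(19B_k^\nu+4)\|Z\|_2^2\le23B_k^\nu\|Z\|_2^2 .
\]
The lower bound follows from \eqref{eq:power}.

\emph{Upper bound.} For $a\ge0$, take $Z=e^{aF-a^2}$, so that $\E Z^2=1$. Let
\[
h_j(s_j)=\E[Z\,|\,\xi_j]=\exp\big(a\sqrt r\,\xi_j-a^2(1+r)/2\big).
\]
Each $h_j$ is nonincreasing, so $X\ge\max_jh_j(s_j)$. Also $\P(\varepsilon^*\ge b_k)=1-(1-1/k)^k\ge1/2$. Integrating over $F$, we get
\[
\E X^2\ge\tfrac12\exp\big(2ab_k\sqrt{r(1-r)}-a^2(1-r)(1+2r)\big).
\]
The maximum of the exponent over $a\ge0$ is $rb_k^2/(1+2r)=\nu b_k^2/2$. By \eqref{eq:power}, $\bar\rho\le2B_k^{-\nu}$. \qed

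\end{document}
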